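# Adaptive Control of Conservative Positive Systems with Near-Optimal $\ell_1$-Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers are proposed and analyzed for the positive systems with linear cost studied by Bencherki and Rantzer (2024), restricted to *conservative* plants, in which no admissible input creates mass. This class contains the Stochastic Shortest Path (SSP) problems with positive costs. The state is measured and the costs and input constraints are known. The system matrices are unknown, the disturbance is adversarial, and no excitation is assumed. Let $d$ be the number of states plus inputs, and let $\beta$ bound the optimal $\ell_1$-gain that could be achieved if the plant were known. A deterministic controller, which uses a combinatorial search, achieves gain $O(\beta d\log(\beta d))$. On a family of tree networks of depth at most $(\beta+1)/2$, no deterministic controller achieves gain below $\beta d/4$. A second controller solves only convex programs of polynomial size, and for SSP with unit costs its gain is $O(\beta^2d\log^2(\beta d))$. Without conservation, the best worst-case gain can be exponential in $d$.

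## 1 Introduction

Many positive systems describe a quantity that is moved around but not created, such as packets in buffers, vehicles on roads or jobs in a processing network. Feedback decides where the quantity goes, and disturbances add or remove some of it. For a known network with linear cost, the optimal feedback is given by an algebraic equation (Ohlin et al., 2024a), and the problem is closely tied to SSP (Ohlin et al., 2024b).

Bencherki and Rantzer (2024) obtained an adaptive controller from a data-driven version of this equation. Their cost bound requires the least-squares model to stay close to the plant from some time on. They point out that an adversarial disturbance may prevent this, and they ask for better exploration methods. Behind this lies a basic question: what gain from disturbance to cost can be guaranteed when nothing is assumed about the data?

For general linear systems the answer is exponential in the dimension (Chen and Hazan, 2021; Chen et al., 2022). Consistent model chasing gives guarantees under large uncertainty and bounded disturbances (Ho et al., 2021; Yu et al., 2023), and it is exactly optimal for a scalar problem (Ho, 2026). Minimax adaptive control has treated finite model sets (Rantzer, 2021), sign uncertainty (Rantzer, 2025a), fully actuated plants (Rantzer, 2025b), and single-input plants with known state matrix (Rantzer, 2026). In learning for SSP (Rosenberg et al., 2020) and in corruption-robust reinforcement learning (Lykouris et al., 2021; Wei et al., 2022), individual transitions are observed and the state is reset after each episode. Here there are no resets. Only the mass at each node is seen, so an arrival cannot be told apart from an internal transfer. We know of no earlier gain bound for this problem that is polynomial in the dimension.

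### 1.1 Contributions and outline of the paper

**Contributions.** For conservative plants with unknown system matrices, we prove the following.

- A gain of order $\beta d\log(\beta d)$ is achievable, together with exponential input-to-state stability (Theorem 1). Knowledge of $\beta$ can be dropped at the price of a factor $O(\log^2(2\beta))$ (Corollary 1).
- On tree networks, a gain of order $\beta d$ is necessary (Theorem 2). In the worst case, not knowing the plant therefore multiplies the optimal gain by $d$, up to one logarithm.
- Convex programming suffices for a polynomial gain (Theorem 3). For SSP with unit costs this gain is still linear in $d$ up to logarithms, but it has an extra factor $\beta$.

Several ingredients are borrowed. The first controller discards candidates that the data contradict, as in unfalsified control (Safonov and Tsao, 1997). Its switches are counted by the volume argument used for Bellman rank and eluder dimension (Jiang et al., 2017; Russo and Van Roy, 2013). The second controller follows the explore-or-exploit pattern of Kearns and Singh (2002). Its exploration directions resemble barycentric spanners (Awerbuch and Kleinberg, 2008), and it charges failures to an online estimator, as in Foster et al. (2021). The estimator uses the signed weights of Kivinen and Warmuth (1997) and the update of Cesa-Bianchi et al. (2007). We apply these to the past disturbances instead of the parameters, which keeps the gain nearly linear in $d$. The lower bound hides a good action in the manner of Bogunovic et al. (2021).

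**Applications.** In a routing network with unit costs, the gain bounds the mean delay under arbitrary, unmeasured arrivals. The results give such a bound without knowledge of where any link leads.

**Outline.** Section 2 states the problem and the controllers. Section 3 gives the supporting lemmas and the performance analysis. Section 4 specializes to SSP, and Section 5 concludes. Proofs are in the appendix.

### 1.2 Notation

Inequalities and minima over gains are taken entrywise. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of its entries, and $|x|$ is called the *mass* of $x$. The vectors $e_i$ are the unit vectors and $\mathbf 1$ is the vector of ones. The scalar $\min\{y,0\}$ is the smallest entry of $y$, or zero if $y\ge0$. For nonnegative arrays,
$$\mathrm{KL}(P'\|P)=\sum_j\big(P'_j\ln(P'_j/P_j)-P'_j+P_j\big).$$
All constants hidden in $O(\cdot)$ are absolute.

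## 2 Problem setup

Consider
$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u_i(t)\ge0,\quad \mathbf 1^\top u_i(t)\le E_i^\top x(t),\quad i=1,\dots,n. \tag{1}
$$
Here $x\in\mathbb R^n_+$, the input $u\in\mathbb R^m$ consists of subvectors $u_i\in\mathbb R^{m_i}$, and $E=[E_1\cdots E_n]^\top\ge0$. The disturbance is any sequence that keeps the state nonnegative. The stage cost is $s^\top x+r^\top u$, with $s>0$ and $r\ge0$.

We scale the cost so that $\min_is_i=1$. We drop inputs with $E_i=0$, assume that $m\ge1$ inputs remain, and scale them so that the largest entry of each $E_i$ is one. Put
$$
d=n+m,\qquad \Theta=\begin{bmatrix}A&B\end{bmatrix},\qquad z=\begin{bmatrix}x\\u\end{bmatrix},\qquad c=\begin{bmatrix}s\\r\end{bmatrix},\qquad \bar K=\begin{bmatrix}I\\K\end{bmatrix}.
$$
Let $\mathcal K$ be the finite set of gains in which each submatrix $K_i$ is either zero or has $E_i^\top$ as its only nonzero row. The admissible inputs at $x$ are the convex combinations of the vectors $Kx$ with $K\in\mathcal K$. Define
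$$
\omega=\max_{K\in\mathcal K}\|\bar K^\top\mathbf 1\|_\infty\le n+1,\qquad \bar c=\max_{K\in\mathcal K}\|\bar K^\top c\|_\infty .
$$

**Assumption 1.** The plant $\Theta$ is *conservative*: $\Theta\bar K\ge0$ and $\mathbf 1^\top\Theta\bar K\le\mathbf 1^\top$ for all $K\in\mathcal K$.

**Remark 1.** Assumption 1 gives $|x(t+1)|\le|x(t)|+|w(t)|$. It does not give stability, since mass may circulate forever. Each column of $A$ is substochastic, that is, nonnegative with mass at most one. Each column of $B$ equals $(\Theta\bar K-A)e_k$ for some $K$ and $k$, so it is a difference of two substochastic vectors. Hence
$$
|\Theta e_j|\le2\ \text{ for all } j,\qquad \|\Theta^\top p\|_\infty\le\|p\|_\infty\ \text{ for all } p\ge0. \tag{2}
$$

### 2.1 Solution for a known plant

The algebraic equation of Ohlin et al. (2024a) is
$$
p=\min_{K\in\mathcal K}\bar K^\top(c+\Theta^\top p)=s+A^\top p+\sum_i\min\{r_i+B_i^\top p,0\}E_i. \tag{3}
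$$
Since $E\ge0$, a single gain $K^*$ attains the minimum in all entries. The corresponding $Q$-factor is $q^*=c+\Theta^\top p$.

**Definition 1.** For $\beta\ge1$, let $\mathcal C_\beta$ be the set of conservative plants for which (3) has a solution with $0\le p\le\beta\mathbf 1$.

This set contains the conservative members of the model set $\mathcal M_\beta$ of Bencherki and Rantzer (2024). A conservative plant belongs to $\mathcal C_\beta$ whenever some $K\in\mathcal K$ has undisturbed cost at most $\beta$ from every $e_i$. Indeed, value iteration from zero then increases to a solution of (3) below $\beta\mathbf 1$.

### 2.2 Problem formulation

A *controller* is a deterministic causal map from measured states to admissible inputs. It may depend on $E$, $s$, $r$ and $\beta$, but not on $\Theta$. Write
$$
J_T=\sum_{t<T}c^\top z(t),\qquad W_T=\sum_{t<T}|w(t)|.
$$
The controller has *gain at most* $\gamma$ on a plant if
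$$
J_T\le\gamma\,\big(|x(0)|+W_T\big)\qquad\text{for all } T,\ x(0),\ w. \tag{4}
$$
For a known plant, the smallest possible gain is $\|p\|_\infty$. It is attained by $K^*$ with storage function $p^\top x$, and it cannot be improved because $p^\top x(0)$ is the optimal undisturbed cost. We seek the smallest $\gamma$ that one controller achieves on all of $\mathcal C_\beta$.

Both of our controllers repeat a finite experiment that either halves the mass or forces the disturbance to be large.

**Definition 2.** Let $0<\nu\le1$. A *$(G,L,\nu)$-test* is a control rule that is given a scale $X>0$, starts in the band $X/2<|x|\le2X$, and is *interrupted* as soon as the state leaves the band. It must have two properties.

1. Each run takes between $1$ and $L$ steps and costs at most $GX$.
2. If the plant is in $\mathcal C_\beta$ and a run ends with all its states in the band, the final one included, then $\sum|w(t)|>\nu X$ over that run.

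The *restarted test* sets $X=|x|$, runs the test, discards all data, and repeats. When $x=0$ it applies $u=0$ for one step.

### 2.3 Test I: least squares in the $Q$-factor

The candidates are the pairs $(q,K)\in\mathbb R^d\times\mathcal K$ satisfying
$$
\|q-c\|_\infty\le\beta,\qquad \bar K^\top c\le\bar K^\top q\le\beta\mathbf 1. \tag{5}
$$
With $D=d+n$, define the following vectors in $\mathbb R^D$:
$$
f(q,K)=\begin{bmatrix}c-q\\\bar K^\top q\end{bmatrix},\qquad \zeta(t)=\begin{bmatrix}z(t)\\x(t+1)\end{bmatrix}.
$$
Then $f^\top\zeta(t)$ is the Bellman residual of the candidate at time $t$. Let $N_1$ be the least positive integer $N$ with
$$
(3/2)^N>(1+196N\beta^2D^2)^D. \tag{6}
$$
Thus $N_1=O(d\log(\beta d))$. Set $\Sigma_1=0$ and run the following *block* for $k=1,\dots,N_1$.

1. Choose a candidate $(q_k,K_k)$ minimizing $f^\top\Sigma_kf$.
2. Apply $u=K_kx$ until the cost of the block is at least $3\beta X$.
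3. Let $v_k$ be the sum of $\zeta(t)$ over the block, and set $\Sigma_{k+1}=\Sigma_k+v_kv_k^\top$.

The data are summed over a block *before* they are correlated. Step 1 is a quadratic program for each $K$, but $\mathcal K$ can be exponentially large.

### 2.4 Test II: convex programming

Set
$$
\mu=16\beta,\qquad\lambda=1-\frac1\mu,\qquad\nu=\frac1{\mu\omega},\qquad b=2\nu X,\qquad\varepsilon=\frac{\nu X}{2d}.
$$
Let $H$ be the least integer with $\lambda^H\le\nu/(32d)$. Let $N_2$ be the least positive integer $N$ with
$$
N>d\log_2\big(1+16Nd/\nu^4\big)+64d\big(2+\ln(2n(d+N))\big). \tag{7}
$$
Thus $H=O(\beta\log(\beta d))$ and $N_2=O(d\log(\beta d))$.

For a conservative model $\hat\Theta$ and a cost vector $g\in\mathbb R^d$ of arbitrary sign, let $h_g$ solve the discounted version of (3):
$$
h_g=\min_{K\in\mathcal K}\bar K^\top(g+\lambda\hat\Theta^\top h_g). \tag{8}
$$
The right-hand side is a monotone $\lambda$-contraction in the $\infty$-norm, so $h_g$ exists and is unique. Let $g_0=[\mathbf 1^\top\ 0]^\top$, so that $g_0^\top z=|x|$.

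The test starts with fictitious data $Z_l=\varepsilon e_l$ and $Y_l=0$ for $l=1,\dots,d$. It keeps a pair $P=(P^+,P^-)$ of $n\times(d+N_2)$ matrices, whose $M=2n(d+N_2)$ entries all start at $b/M$. The difference $P^+-P^-$ estimates the past disturbances. Run the following block for $k=d+1,\dots,d+N_2$.

1. *Estimate.* If no conservative $\hat\Theta$ satisfies $\sum_{l<k}|Y_l-\hat\Theta Z_l|\le b$, end the test. Otherwise minimize $\mathrm{KL}(Q\|P)$ over $Q=(Q^+,Q^-)\ge0$ and conservative $\hat\Theta$, subject to
$$
|Q^+|+|Q^-|\le2b,\qquad (Q^+-Q^-)e_l=Y_l-\hat\Theta Z_l\quad(l<k). \tag{9}
$$
Replace $P$ by the minimizing $Q$, and let $\hat\Theta_k$ be a corresponding model.

2. *Plan.* Put $\Sigma_k=\sum_{l<k}Z_lZ_l^\top$ and $g_{kl}=\Sigma_k^{-1}Z_l$ for $l<k$. Let $x$ be the current state, and use $\hat\Theta_k$ in (8). If $h_{g_0}^\top x\le4\beta X$, take $g=g_0$. Otherwise take the $g\in\{\pm g_{kl}:l<k\}$ that minimizes $h_g^\top x$. Let $K_k$ attain the minimum in (8) for this $g$.

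3. *Act.* Apply $u=K_kx$ for $H$ steps. Counting time from the start of the block, record
$$
Z_k=\sum_{t<H}\lambda^tz(t),\qquad Y_k=\sum_{t<H}\lambda^tx(t+1),\qquad \delta_k=Y_k-\hat\Theta_kZ_k .
$$

4. *Reweight.* Call the block *familiar* if $Z_k^\top\Sigma_k^{-1}Z_k\le1$. In that case, for all $i$ and all $l<k$, multiply $P^\pm_{il}$ by $1\mp\frac12\operatorname{sign}(\delta_{k,i})\,g_{kl}^\top Z_k$.

**Remark 2.** Conservation is equivalent to the following conditions for all $j,k$, where $B_i$ collects the columns that multiply $u_i$:
$$
A_{jk}+\sum_iE_{ik}\min\{B_i^\top e_j,0\}\ge0,\qquad \mathbf 1^\top Ae_k-\sum_iE_{ik}\min\{-B_i^\top\mathbf 1,0\}\le1.
$$
With auxiliary variables, these are polynomially many linear constraints. Likewise, $h_g$ is found by maximizing $\mathbf 1^\top h$ subject to (8) with $=$ replaced by $\le$. A block therefore needs $O(N_2)$ linear programs and one entropy minimization over a polytope. All have size polynomial in $d$ and $\log\beta$. We assume that they are solved exactly.

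## 3 Main results

Three supporting results are needed. The first turns a test into a gain bound.

**Lemma 1.** On every plant in $\mathcal C_\beta$, a restarted $(G,L,\nu)$-test satisfies
$$
J_T\le G\Big(2|x(0)|+\frac3\nu W_T\Big),\qquad
|x(t)|\le4\cdot2^{-t/L}|x(0)|+\frac{12}\nu\sum_{\tau<t}2^{-(t-\tau)/L}|w(\tau)|.
$$

**Proof.** See Appendix A.1. ∎

The second is the standard determinant bound; see, for example, Abbasi-Yadkori et al. (2011).

**Lemma 2.** Let $v_1,\dots,v_N\in\mathbb R^D$ satisfy $\|v_k\|_2\le\kappa\eta$, where $\eta>0$, and put $S_k=\eta^2I+\sum_{l<k}v_lv_l^\top$. If $v_k^\top S_k^{-1}v_k\ge\alpha>0$ for $N'$ indices $k$, then $(1+\alpha)^{N'}\le(1+N\kappa^2/D)^D$.

**Proof.** See Appendix A.2. ∎

The third concerns the estimator of Test II. It fits $nd$ parameters, yet its total prediction error on familiar blocks exceeds the budget $b$ by at most a logarithmic factor.

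**Lemma 3.** Suppose Test II completes all $N_2$ blocks on a conservative plant $\Theta$, and $\sum_{l\le d+N_2}|Y_l-\Theta Z_l|\le b$. Then
$$
|(\Theta-\hat\Theta_k)y|\le3b\max_{l<k}|g_{kl}^\top y|\qquad\text{for every block } k \text{ and all } y\in\mathbb R^d, \tag{10}
$$
$$
\sum_{k\ \mathrm{familiar}}|\delta_k|\le2b\,(2+\ln M). \tag{11}
$$

**Proof.** See Appendix A.3. ∎

### 3.1 Performance analysis

**Theorem 1.** On every plant in $\mathcal C_\beta$, restarted Test I has gain at most
$$
15\beta N_1=O\big(\beta d\log(\beta d)\big).
$$
Moreover, with $L=7\beta N_1$,
$$
|x(t)|\le4\cdot2^{-t/L}|x(0)|+12\sum_{\tau<t}2^{-(t-\tau)/L}|w(\tau)|.
$$

**Proof.** See Appendix A.4. ∎

**Remark 3.** The bound holds from time zero, and the plant need never be identified. It also covers unmodeled dynamics. Let $\gamma=15\beta N_1$, and suppose that $W_T\le\rho\sum_{t<T}|x(t)|+V$ for all $T$, with $\rho\gamma<1$. Since $|x|\le c^\top z$, inequality (4) gives $J_T\le\gamma(|x(0)|+V)/(1-\rho\gamma)$.

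The next result shows that Theorem 1 is optimal up to its logarithm.

**Theorem 2.** Let $a\ge2$ and $\ell\ge1$ be integers, and let $\beta\ge2\ell-1$. Take $n=(a^\ell-1)/(a-1)$, $m_i=a-1$, $E=I$, $s=\mathbf 1$ and $r=0$. If a controller has gain at most $\gamma$ on every plant in $\mathcal C_\beta$, then
$$
\gamma\ge(m+1)(\beta-\ell+1)\ge\beta d/4.
$$
This holds even if (4) is required only for $w\ge0$.

**Proof.** See Appendix A.5. ∎

**Remark 4.** The case $\ell=1$ covers every $m$ and $\beta$. The case $a=2$ shows that the factor $d$ remains when each node has only two choices.

A polynomial gain does not require the search over $\mathcal K$.

**Theorem 3.** On every plant in $\mathcal C_\beta$, restarted Test II satisfies
$$
J_T\le4\bar cN_2H\,\big(|x(0)|+24\,\omega\beta\,W_T\big),\qquad N_2H=O\big(\beta d\log^2(\beta d)\big).
$$
In particular, for $E=I$, $s=\mathbf 1$ and $r=0$, its gain is $O(\beta^2d\log^2(\beta d))$.

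**Proof.** See Appendix A.6. ∎

A wrong guess of $\beta$ cannot increase the mass, so different guesses can share the time.

**Corollary 1.** There is a controller, depending only on $E$, $s$ and $r$, with the following property. On every conservative plant for which (3) has a solution $p\ge0$, its gain is $O(\beta d\log(\beta d)\log^2(2\beta))$, where $\beta=\|p\|_\infty$ is the optimal gain of that plant.

**Proof.** See Appendix A.7. ∎

Finally, positivity alone does not give these bounds. The following is a version, for positive systems, of the obstruction found by Chen and Hazan (2021).

**Proposition 1.** Let $n=1$, $E=s=1$ and $r=0$. For every controller there is a plant with $0\le\Theta\bar K\le4$ for all $K\in\mathcal K$, and with $p=1$ solving (3), on which the gain is at least $2^m$.

**Proof.** See Appendix A.8. ∎

## 4 Application to learning SSP

Consider an SSP problem with $n$ nonterminal states and actions $0,\dots,m_i$ at state $i$. The costs are known and positive, scaled so that the smallest is one. Number the actions so that action $0$ is a cheapest one at each state. Let $\theta_{io}\in\mathbb R_+^n$ be the unknown vector of transition probabilities to nonterminal states under action $o$ at state $i$.

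Take $E=I$ and $Ae_i=\theta_{i0}$, and let $B_i$ have columns $\theta_{io}-\theta_{i0}$. Let $s_i$ be the cost of action $0$, and let $r_i$ list the extra costs of the other actions. Then (1) describes a population moving through the SSP, and Assumption 1 holds automatically. Moreover, $\omega=2$, $d$ is the number of state–action pairs, and $\beta$ bounds the optimal expected cost of reaching the goal.

With unit costs and arrivals $w\ge0$, the ratio $J_T/(|x(0)|+W_T)$ is the time spent in the network up to $T$, per unit of mass that has entered. Theorems 1 and 2 determine its best worst-case value up to a logarithm, for the dimensions and values of $\beta$ in Theorem 2.

As an example, take the usual combination lock. There are $n$ nodes in a line, with unit costs and two actions at each node. One action advances, reaching the goal from node $n$, and the other returns to node 1. Which action advances is unknown. Here $\beta=n$ and $d=2n$.

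For any fixed splitting of the mass between the actions, some labeling makes the advancing fraction at most $1/2$ at every node. A unit mass at node 1 then costs at least $2^n$. Drawing gains uniformly and independently at each step also costs at least $2^n$ in expectation. In contrast, restarted Test I has gain $O(n^2\log n)$ and restarted Test II has gain $O(n^3\log^2n)$, for $n\ge2$ and arbitrary disturbances.

## 5 Conclusion

Unknown conservative positive systems can be controlled against adversarial disturbances without any assumption on excitation. In the worst case, the price of not knowing the plant is a factor $d$ in the $\ell_1$-gain, up to one logarithm. For SSP with unit costs, convex programming attains the same dependence on $d$ up to logarithms.

We have not determined whether the logarithm in Theorem 1 is needed, or whether an efficient controller can avoid the extra factor $\beta$ in Theorem 3. Both controllers are centralized and designed for the worst case, and we do not claim that they converge to $K^*$.

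## Appendix A. Proofs

### A.1 Proof of Lemma 1

Number the runs $j=0,1,\dots$, counting a step at $x=0$ as a run. Let $X_j$ be the initial mass of run $j$, and let $U_j$ be the sum of $|w(t)|$ over it. Remark 1 gives $X_{j+1}\le X_j+U_j$.

If the run is interrupted at the lower end of the band, then $X_{j+1}\le X_j/2$. In every other case $U_j\ge\nu X_j$. This is trivial if $X_j=0$, and it is property 2 if the run is not interrupted. An interruption at the upper end requires $U_j>X_j$. Hence in all cases
$$
X_{j+1}\le\tfrac12X_j+\tfrac3{2\nu}U_j .
$$
Summing over the runs that start before $T$ gives $\sum_jX_j\le2|x(0)|+3W_T/\nu$. Run $j$ costs at most $GX_j$, which proves the first bound.

If step $t$ belongs to run $j$, then
$$
|x(t)|\le2X_j\le2\cdot2^{-j}|x(0)|+\frac3\nu\sum_{i<j}2^{-(j-1-i)}U_i .
$$
We have $t\le(j+1)L$, and $t-\tau\le(j-i+1)L$ for every step $\tau$ in run $i$. Thus $2^{-j}\le2\cdot2^{-t/L}$ and $2^{-(j-1-i)}\le4\cdot2^{-(t-\tau)/L}$. This proves the second bound. ∎

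### A.2 Proof of Lemma 2

Since $\det S_{k+1}=(1+v_k^\top S_k^{-1}v_k)\det S_k$, we have $\det S_{N+1}\ge(1+\alpha)^{N'}\eta^{2D}$. The arithmetic–geometric mean inequality gives
$$
\det S_{N+1}\le(\operatorname{tr}S_{N+1}/D)^D\le\eta^{2D}(1+N\kappa^2/D)^D .
$$
Comparing the two bounds proves the claim. ∎

### A.3 Proof of Lemma 3

For $l<k$ we have $\Sigma_k\succeq Z_lZ_l^\top$ and $\Sigma_k\succeq\varepsilon^2I$. Together with the Cauchy–Schwarz inequality, this gives
$$
g_{kl}^\top\Sigma_kg_{kl}=Z_l^\top\Sigma_k^{-1}Z_l\le1,\qquad\|g_{kl}\|_\infty\le\frac1\varepsilon,\qquad|g_{kl}^\top Z_k|\le1\ \text{ if } k \text{ is familiar}. \tag{12}
$$

The weights stay positive on any run. Reweighting multiplies them by factors in $[1/2,3/2]$. Whenever the entropy minimization is reached, its compact feasible set contains a strictly positive $Q$: take the positive and negative parts of residuals of total size at most $b$, and add $b/M$ to every entry. Since $y\ln y$ has slope $-\infty$ at zero, the minimizer is strictly positive.

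Let $R$ be the matrix with columns $R_l=Y_l-\Theta Z_l$, so that $|R|\le b$. Let $\hat R^k$ be the value of $P^+-P^-$ after step 1 of block $k$. By (9), $|\hat R^k|\le2b$ and $(\Theta-\hat\Theta_k)Z_l=\hat R^k_l-R_l$ for $l<k$. Every $y$ equals $\sum_{l<k}(g_{kl}^\top y)Z_l$, so
$$
(\Theta-\hat\Theta_k)y=\sum_{l<k}(g_{kl}^\top y)\,(\hat R_l^k-R_l). \tag{13}
$$
This proves (10).

For a familiar block $k$, define $\Gamma^k_{il}=\operatorname{sign}(\delta_{k,i})\,g_{kl}^\top Z_k$ for $l<k$, and $\Gamma^k_{il}=0$ otherwise. Since $\delta_k=R_k+(\Theta-\hat\Theta_k)Z_k$, equation (13) gives
$$
|\delta_k|\le|R_k|+\langle\Gamma^k,\hat R^k-R\rangle, \tag{14}
$$
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. By the Sherman–Morrison formula, for every block $k>l$,
$$
Z_l^\top\Sigma_k^{-1}Z_l-Z_l^\top\Sigma_{k+1}^{-1}Z_l=\frac{(g_{kl}^\top Z_k)^2}{1+Z_k^\top\Sigma_k^{-1}Z_k}.
$$
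The left-hand sides telescope to at most one by (12). On familiar blocks the denominator is at most two. Therefore
$$
\sum_{k\ \mathrm{familiar}}(\Gamma^k_{il})^2\le2\qquad\text{for all } i,l. \tag{15}
$$

Let $P^*=(R^+,R^-)$ consist of the positive and negative parts of $R$. We follow the potential $\Phi=\mathrm{KL}(P^*\|P)\ge0$. Initially $\Phi\le b(1+\ln M)$.

Step 1 does not increase $\Phi$. The pair $(P^*,\Theta)$ is feasible in (9), so the minimizer $Q$ satisfies the optimality condition $\langle\ln(Q/P),P^*-Q\rangle\ge0$. This rearranges to
$$
\mathrm{KL}(P^*\|P)-\mathrm{KL}(P^*\|Q)\ge\mathrm{KL}(Q\|P)\ge0.
$$

For step 4, use $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. The change in $\Phi$ is
$$
\sum_{i,l}\Big(-R^+_{il}\ln\big(1-\tfrac12\Gamma^k_{il}\big)-R^-_{il}\ln\big(1+\tfrac12\Gamma^k_{il}\big)-\tfrac12\Gamma^k_{il}\hat R^k_{il}\Big)
\le-\tfrac12\langle\Gamma^k,\hat R^k-R\rangle+\tfrac14\sum_{i,l}|R_{il}|(\Gamma^k_{il})^2 .
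$$
Summing over familiar blocks and using (15),
$$
\sum_{k\ \mathrm{familiar}}\langle\Gamma^k,\hat R^k-R\rangle\le2b(1+\ln M)+b.
$$
Together with (14) and $|R|\le b$, this proves (11). ∎

### A.4 Proof of Theorem 1

By Lemma 1, it suffices to show that Test I is a $(5\beta N_1,7\beta N_1,1)$-test.

*Property 1.* In the band, (5) and $s\ge\mathbf 1$ give $X/2<c^\top z(t)\le2\beta X$. A block therefore costs at most $5\beta X$ and takes between one and $\lceil6\beta\rceil\le7\beta$ steps. This argument does not use that the plant is in $\mathcal C_\beta$.

*Property 2.* Suppose that all $N_1$ blocks stay in the band and that the total disturbance is at most $X$. By (2) and (3), the pair $(q^*,K^*)$ satisfies (5). Its vector $f^*$ obeys
$$
f^{*\top}\zeta(t)=p^\top\big(x(t+1)-\Theta z(t)\big)=p^\top w(t).
$$
Write $f_k=f(q_k,K_k)$. By the choice in step 1,
$$
f_k^\top\Sigma_kf_k\le f^{*\top}\Sigma_kf^*\le\Big(\sum_{l<k}|f^{*\top}v_l|\Big)^2\le\beta^2X^2 .
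$$
Put $S_k=\Sigma_k+(X^2/D)I$. Since $\|f_k\|_\infty\le\beta$, we get $f_k^\top S_kf_k\le2\beta^2X^2$.

Let $p_k=\bar K_k^\top q_k$, so that $0\le p_k\le\beta\mathbf 1$. During block $k$ we have $q_k^\top z(t)=p_k^\top x(t)$, and hence
$$
f_k^\top\zeta(t)=c^\top z(t)+p_k^\top x(t+1)-p_k^\top x(t).
$$
Summing over the block gives $f_k^\top v_k\ge3\beta X-2\beta X=\beta X$. By the Cauchy–Schwarz inequality,
$$
v_k^\top S_k^{-1}v_k\ge\frac{(f_k^\top v_k)^2}{f_k^\top S_kf_k}\ge\frac12\qquad\text{for every } k.
$$
Also $|\zeta(t)|\le2(\omega+1)X\le2DX$, so $\|v_k\|_2\le14\beta DX$. Lemma 2 with $\eta=X/\sqrt D$ now gives $(3/2)^{N_1}\le(1+196N_1\beta^2D^2)^D$. This contradicts (6). ∎

### A.5 Proof of Theorem 2

Arrange the nodes as a complete $a$-ary tree with levels $0,\dots,\ell-1$ and root $1$. Node $i$ has $a$ actions, which carry the masses $x_i-\mathbf 1^\top u_i$ and $(u_i)_1,\dots,(u_i)_{a-1}$. As in Section 4, assigning a substochastic destination vector to each action defines a conservative plant.

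Above the last level, the actions of a node lead to its $a$ children. The last level has $a^\ell=m+1$ actions in total. In the *closed* plant, all of them return their mass to the root. Plant $j$ differs only in the $j$th of these actions, which returns the fraction $1-\theta$ and removes the rest, where
$$
\theta=\frac{\ell}{\beta-\ell+1}\le1.
$$
In plant $j$, routing toward action $j$ costs $\ell/\theta$ from the root. It costs at most $\ell-1+\ell/\theta=\beta$ from any node. So plant $j$ belongs to $\mathcal C_\beta$.

Run the controller on the closed plant for $T=k\ell$ steps, with $x(0)=e_1$ and $w=0$. The mass stays equal to one, so $J_T=k\ell$. Let $y_j(t)$ be the mass carried by the $j$th last-level action. The whole mass passes the last level $k$ times, so some $j$ satisfies $\sum_{t<T}y_j(t)\le k/(m+1)$.

Now run the controller on plant $j$ with the fixed disturbance $w(t)=\theta y_j(t)e_1\ge0$ for $t<T$. By induction, the states and inputs are the same as before. Thus (4) implies
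$$
k\ell\le\gamma\Big(1+\frac{\theta k}{m+1}\Big).
$$
Letting $k\to\infty$ gives $\gamma\ge(m+1)\ell/\theta=(m+1)(\beta-\ell+1)$. Finally, $\beta-\ell+1\ge\beta/2$ and $d\le2m$. ∎

### A.6 Proof of Theorem 3

We show that Test II is a $(2\bar cN_2H,\,N_2H,\,\nu)$-test. Since $1/\nu=16\omega\beta$, Lemma 1 then gives the theorem.

Each step in the band costs at most $2\bar cX$. The test does not end before its first step, because $\hat\Theta=0$ fits the fictitious data. So property 1 holds.

For property 2, suppose that a run ends without leaving the band and that its total disturbance is at most $\nu X$. By (2), the residuals of $\Theta$ on the fictitious data total at most $2\varepsilon d=\nu X$. On the real data they total at most $\nu X$. Hence the test does not end in step 1, all $N_2$ blocks are completed, and Lemma 3 applies. We claim that
$$
|\delta_k|\ge\frac\varepsilon8=\frac b{32d}\qquad\text{for every familiar block } k. \tag{16}
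$$

Fix a familiar block and count time from its start. Write $x=x(0)$, $\hat\Theta=\hat\Theta_k$ and $h=h_g$, where $g$ is the chosen cost vector. By (8),
$$
g^\top z(t)=h^\top x(t)-\lambda h^\top\hat\Theta z(t).
$$
Multiplying by $\lambda^t$ and summing gives
$$
g^\top Z_k=h^\top x-\lambda^Hh^\top x(H)+\lambda h^\top\delta_k .
$$
Since $\lambda^H|x(H)|\le2\lambda^HX\le\varepsilon/8$, it follows that
$$
g^\top Z_k-h^\top x\le\|h\|_\infty\big(|\delta_k|+\varepsilon/8\big). \tag{17}
$$
Conservation of $\hat\Theta$ and (8) also give $\|h\|_\infty\le\mu\|\bar K_k^\top g\|_\infty$. There are two cases.

**(i)** Suppose $h_{g_0}^\top x\le4\beta X$. Then $g=g_0$ and $\|h\|_\infty\le16\beta$. The mass stays above $X/2$, so
$$
g^\top Z_k\ge\tfrac12X\mu(1-\lambda^H)\ge7\beta X.
$$
By (17), $|\delta_k|+\varepsilon/8\ge3X/16\ge\varepsilon/4$. This gives (16).

**(ii)** Suppose $h_{g_0}^\top x>4\beta X$. Apply the optimal gain $K^*$ of the true plant to the model, and define
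$$
\xi=(I-\lambda\hat\Theta\bar K^*)^{-1}x\ge0,\qquad y=\bar K^*\xi .
$$
Then $\xi=x+\lambda\hat\Theta y$ and $\hat\Theta y\ge0$. For every cost vector $g'$, equation (8) gives $h_{g'}\le\bar K^{*\top}(g'+\lambda\hat\Theta^\top h_{g'})$. Taking the inner product with $\xi$ yields
$$
h_{g'}^\top x\le g'^\top y. \tag{18}
$$
By (3), $p-(\Theta\bar K^*)^\top p=\bar K^{*\top}c\ge\mathbf 1$. Using (18) with $g'=g_0$,
$$
4\beta X<\mathbf 1^\top\xi\le p^\top\xi-p^\top\Theta y\le p^\top x+p^\top(\hat\Theta-\Theta)y\le2\beta X+\beta\,|(\hat\Theta-\Theta)y| .
$$
Thus $|(\hat\Theta-\Theta)y|>2X$, and (10) gives $\max_{l<k}|g_{kl}^\top y|>1/(3\nu)$. By (18) and the choice of $g$, we obtain $h^\top x<-1/(3\nu)$.

On the other hand, (12) gives $g^\top Z_k\ge-1$ and $\|h\|_\infty\le\mu\omega/\varepsilon=1/(\nu\varepsilon)$. Since $\nu\le1/16$, inequality (17) implies
$$
|\delta_k|+\frac\varepsilon8\ge\nu\varepsilon\Big(\frac1{3\nu}-1\Big)\ge\frac\varepsilon4 .
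$$
This proves (16) in the second case.

By (11) and (16), at most $64d(2+\ln M)$ blocks are familiar. To count the others, note that $\|Z_k\|_2\le2\mu\omega X=(4d/\nu^2)\varepsilon$. Lemma 2 in dimension $d$, with $\eta=\varepsilon$ and $\alpha=1$, bounds their number by $d\log_2(1+16N_2d/\nu^4)$. By (7), the two bounds add up to less than $N_2$, a contradiction. ∎

### A.7 Proof of Corollary 1

For $j\ge1$, put $\beta_j=2^{j-1}\|s\|_\infty$ and $G_j=5\beta_jN_1(\beta_j)$. Test I with parameter $\beta_j$ is well defined, since $(c,0)$ is a candidate. By Appendix A.4, it costs at most $G_jX$ whether or not the plant is in $\mathcal C_{\beta_j}$.

The controller works in epochs. An epoch sets $X=|x|$ and lasts until the state leaves the band $X/2<|x|\le2X$. If $x=0$, it lasts one step and costs nothing. Otherwise it consists of rounds $i=1,2,\dots$. In round $i$, for each $j$, Test I is run $\lfloor2^i/(j^2G_j)\rfloor$ times with parameter $\beta_j$ and scale $X$. Round $i$ is finite and costs at most $2^iX\sum_jj^{-2}\le2^{i+1}X$.

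Now fix the least $j$ with $\beta_j\ge\beta=\|p\|_\infty$. Since $p\ge s$, we have $\beta_j\le2\beta$ and $j\le2+\log_2\beta$. Consider the part of an epoch before time $T$. Let $U$ be its total disturbance, and let $i\ge0$ be the number of rounds it completes without interruption.

Every completed test with parameter $\beta_j$ requires a disturbance above $X$. Hence $2^iX\le j^2G_j(X+U)$, which also holds when $i=0$. This part of the epoch therefore costs at most
$$
\sum_{i'=1}^{i+1}2^{i'+1}X\le8j^2G_j(X+U).
$$
If the epoch ends with mass $X'$, then either $X'\le X/2$ or $2X<X'\le X+U$. In both cases $X'\le X/2+2U$. The scales of the epochs that start before $T$ thus sum to at most $2|x(0)|+4W_T$. Consequently
$$
J_T\le8j^2G_j\big(2|x(0)|+5W_T\big),
$$
and $j^2G_j=O(\beta d\log(\beta d)\log^2(2\beta))$. ∎

### A.8 Proof of Proposition 1

Put $y=(x-\mathbf 1^\top u,\,u)\in\mathbb R_+^{m+1}$ and consider the plants $x(t+1)=\theta^\top y(t)$ with $\theta\in[0,4]^{m+1}$. The values of $\Theta\bar K$ are the entries of $\theta$. If one entry is zero, then $p=1$ solves (3).

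Run the controller for $m$ steps with $\theta=2\cdot\mathbf 1$, $x(0)=1$ and $w=0$. Then $x(m)=2^m$. Choose a nonzero $v\in\mathbb R^{m+1}$ orthogonal to $y(0),\dots,y(m-1)$. Scale it, changing its sign if necessary, so that $\|v\|_\infty=2$ and one entry equals $-2$.

The plant $\theta=2\cdot\mathbf 1+v$ lies in $[0,4]^{m+1}$ and has a zero entry. It produces the same trajectory up to time $m$ without any disturbance. Hence $J_{m+1}\ge2^m$ while $|x(0)|+W_{m+1}=1$. ∎
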